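# NP-hardness of maximum entropy inference for saturating reaction-diffusion models in two and more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy inference reconstructs a reaction-diffusion process from two snapshots by minimizing a relative entropy. We show that this problem is intractable for a single species with a fixed reaction rate, when the snapshots are given in full on a grid. We consider pure degradation or pure growth, with any Lipschitz rate whose per-capita value falls below its dilute limit at some density. Michaelis–Menten kinetics is an example. In dimension three or more, and for every sufficiently large fixed integer horizon $T$, no polynomial-time algorithm finds the optimal cost to within $\varepsilon T$ per unit mass unless P = NP. Here $\varepsilon>0$ depends only on the rate and the dimension. The bound is optimal up to a constant factor, since ignoring the reaction gives an error of order $T$. Predicting the midpoint density to a constant relative accuracy is also hard. In the plane, with $T$ part of the input, an error of $T^{1-\delta}$ per unit mass is hard to achieve for every $\delta>0$. Conversely, for snapshots of equal mass and under curvature bounds on the rate, a sequence of classical Schrödinger bridges approaches the optimal cost geometrically if the rate is convex or the horizon is short.

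## Introduction

Reaction-diffusion models are often compared with data that are sparse in time. A concentration or a population is imaged at a few instants, and the evolution in between has to be inferred. Movilla Miangolarra, Eldesoukey, Movilla Miangolarra and Georgiou [1] proposed to select, among the evolutions that agree with two snapshots, the one closest in relative entropy to a prior reaction-diffusion process. They derived optimality conditions, noted that the framework extends to $\mathbb R^n$, and solved examples by an iteration of Fortet type. They saw the iteration fail for some priors with several species, and asked for algorithms that handle general nonlinear priors.

For independent particles this is Schrödinger's bridge problem [2]. It is convex, and on a grid it reduces to matrix scaling, which takes polynomial time [3]. Scaling methods extend to convex costs on the density [4]. For particles that interact through their drift [5], proximal and Sinkhorn-type schemes are known to converge locally [6, 7]. For local nonlinear costs, solvers based on branching diffusions have been proposed [8]. These results leave open whether a global optimum can be approximated efficiently in the nonconvex case.

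Several transport problems are known to be hard. Some have many marginals or high dimension [9]. Others ask explicitly for a sparse solution, such as a sparsest barycenter in the plane [10] or a coupling of minimum entropy [11]. The closest to the present work are [11] and the recent hardness of approximation for couplings of minimum support [12]. There, the preference for sparsity is written into the objective. In a bridge problem the entropy favors spread-out couplings instead. We know of no earlier hardness result for a two-marginal bridge with a fixed local interaction in a fixed dimension.

Here we prove such a result, and determine the order of the best error attainable in polynomial time in dimension three or more. A saturating reaction makes it cheaper for particles to travel in clusters, so that splitting a cluster costs an amount proportional to the horizon. The main step is a two-sided estimate that turns this effect into a discrete assignment problem, with an error per unit mass that is uniform over networks of bounded degree. The assignment problem is then made hard using classical ideas from graph balancing [13] and neighborly polytopes [14]. We illustrate the results with Michaelis–Menten degradation and with a pure-growth realization of the Fisher–KPP equation.

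## Mathematical model

Fix a dimension $n\ge2$ and consider the prior

$$
\partial_tc=\tfrac12\Delta c-\mathcal D(c)c+\mathcal A(c),\qquad (t,x)\in[0,T]\times\mathbb R^n. \tag{1}
$$

In [1], particles perform Brownian motion, jump to a one-point reservoir at rate $\mathcal D$, and arrive from it with intensity $\mathcal A$. If the reservoir initially holds mass $\mu>0$, each of its particles enters at $x$ at rate $\mathcal A/\mu$. A measure $P$ on paths, with density $p(t,x)$ on $\mathbb R^n$, has cost $H(P|Q(P))$. Here $H(P|Q)=\int\log(dP/dQ)\,dP$, and $Q(P)$ is the prior with its rates evaluated at $p$. We start the prior from the first snapshot.

We treat priors in which the reaction runs one way. For *pure degradation*, $\mathcal A=0$ and we put $W(c)=c\mathcal D(c)$. For *pure growth*, $\mathcal D=0$ and we put $W(c)=\mathcal A(c)$. Throughout, $W:[0,\infty)\to[0,\infty)$ is $\Lambda$-Lipschitz, $W(0)=0$, and $W'(0)$ exists. We call the rate *saturating* if

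$$
W(c_*)<W'(0)\,c_*\quad\text{for some }c_*>0. \tag{2}
$$

For a lower bound it suffices to consider snapshots $p_0,p_T$ of equal mass $m$. A measure $P\ll Q(P)$ that matches them has no jumps to or from the reservoir. It is therefore determined by a measure of mass $m$ on $C([0,T],\mathbb R^n)$ with endpoint densities $p_0,p_T$. We call the latter a *model* and also denote it by $P$. Its cost is

$$
\mathcal C(P):=H(P|Q(P))=H(P|\mathbb W)+\int_0^T\!\!\int W(p)\,dx\,dt, \tag{3}
$$

where $\mathbb W$ is Wiener measure with initial density $p_0$. Indeed, under degradation $Q(P)$ weights a surviving path by $\exp(-\int\mathcal D(p(t,X_t))\,dt)$. Under growth, the path that stays in the reservoir has mass $\mu$ under $P$ and mass $\mu\exp(-\iint\mathcal A(p)/\mu)$ under $Q(P)$.

Let $V$ and $V_0$ be the infima of $\mathcal C(P)$ and of $H(P|\mathbb W)$ over models. Since $0\le W(c)\le\Lambda c$,

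$$
V_0\le V\le V_0+\Lambda mT. \tag{4}
$$

The snapshots are given as *images*, that is, nonnegative functions that are constant on the cells of a cubic grid and vanish outside a box. The input lists the mesh, the box and every cell value, as rational numbers written in unary. Hardness therefore cannot come from a compressed description of the data. The dimension and the rate are not part of the input.

The number $V_0$ can be computed to within $m$ in polynomial time. One subdivides the cells until $|x-y|^2/2T$ varies by at most $1/2$ on each pair of them, and solves the resulting matrix scaling problem [3]. By (4), ignoring the reaction thus gives $V$ to within $m(\Lambda T+1)$.

## Hardness of maximum entropy inference

Our main result says that this error can be improved by at most a constant factor.

**Theorem 1.** *Let $n\ge3$ and let $W$ satisfy (2). There are $\varepsilon>0$ and $T_0$, depending only on $W$ and $n$, such that the following holds for each fixed integer $T\ge T_0$. Unless* P = NP, *neither of the following tasks can be performed in polynomial time for all pairs of images of equal mass $m$:*

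*(a) compute $V$ to within $\varepsilon mT$;*

*(b) output an image within $L^1$ distance $\varepsilon m$ of the midpoint density $p(T/2,\cdot)$ of some model with $\mathcal C(P)\le V+\varepsilon mT$.*

Part (b) concerns the prediction of an intermediate snapshot, which is how the inferred model is tested in [1]. If the horizon is allowed to grow, nearly the same bound on $V$ holds in the plane and for bounded data.

**Theorem 2.** *Let $n\ge2$, let $W$ satisfy (2), and let $\delta>0$. Let the integer $T$ be part of the input, written in unary. Unless* P = NP, *no polynomial-time algorithm computes $V$ to within $mT^{1-\delta}$, even for images of equal mass with values in $[0,1]$.*

Some nonconvexity and a sufficiently long horizon are both needed for the difficulty to arise. For a bounded function $U(t,x)$, let $P^U$ be the model that minimizes $H(P|\mathbb W)+\iint Up$. This is a classical bridge for a linear prior.

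**Proposition 3.** *Let the snapshots be images of equal mass. Suppose that $W\in C^2$ and $-\kappa\le cW''(c)\le\kappa'$, where $\kappa,\kappa'\ge0$ and $\kappa T<1$. Define*

$$
U_0=0,\qquad P^k=P^{U_k},\qquad U_{k+1}=\frac{\kappa'T\,U_k+W'(p^k)}{1+\kappa'T}.
$$

*Then, with $\lambda=(\kappa+\kappa')T/(1+\kappa'T)<1$,*

$$
\mathcal C(P^k)-V\le(1+\kappa'T)\,\Lambda mT\,\lambda^k .
$$

This is an application of the standard analysis of mirror descent [15], given in Appendix D. We now describe the construction behind the two theorems.

Write $I(q)=4\int|\nabla\sqrt q|^2$ for the Fisher information. The drift $\frac12\nabla\log q$ holds a cloud of particles in the shape $q$, at a cost per unit time of

$$
\mathcal F(q)=\tfrac18I(q)+\int W(q)\,dx .
$$

Let $E(s)$ be the infimum of $\mathcal F$ over densities of mass $s$. Spreading the cloud out shows that $0\le E(s)\le\Lambda s$. Under (2), a sufficiently heavy cloud resists splitting. Below, $C$ denotes constants that depend only on $W$ and $n$.

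**Lemma 4.** *Assume (2). There are an integer $s_0\ge1$ and constants $\gamma\in(0,\Lambda]$ and $R_0$ such that the following holds for $s\in[s_0,5s_0]$.*

*(i) If $s=\sum_ks_k$ with $s_k\ge0$ for $k\ge1$, then*

$$
\sum_kE(s_k)\ge E(s)+\gamma\big(s-\max_ks_k\big).
$$

*(ii) For every $R\ge R_0$ there is a smooth positive density $q$ of mass $s$, with $\nabla\log q$ Lipschitz, such that $\mathcal F(q)\le E(s)+C/R$ and $\int|x|^2q\le CR^2$.*

The proof is in Appendix A. We now arrange such clouds so that the transport cost leaves them a choice of destinations.

A *network of size $N$* has at most $N$ distinct sources $x_i\in\mathbb Z^n$ and at most $N$ distinct sinks $y_j\in\mathbb Z^n$, all of norm at most $N$. The sources carry masses $a_i\in[s_0,5s_0]$ and the sinks carry demands $b_j>0$, with $\sum a_i=\sum b_j=m$. We require numbers $f_i,g_j$ such that

$$
\omega_{ij}:=\tfrac12|x_i-y_j|^2-f_i-g_j\in\{0,1,2,\dots\}. \tag{5}
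$$

Source $i$ is *linked* to sink $j$, written $i\sim j$, if $\omega_{ij}=0$. Each source must have at least one link, and $d$ denotes the largest number of links at a source.

An *assignment* selects a linked sink $j(i)$ for each source. Its *shortfall* is

$$
\sum_j\Big(b_j-\sum_{i:\,j(i)=j}a_i\Big)_+ .
$$

It is *exact* if the shortfall vanishes. In that case each sink receives exactly its demand.

Given a network and an integer horizon $T$, put

$$
w=\frac{\lfloor T^{2/5}\rfloor}{N^2},\qquad L=N^3Tw,\qquad \square=[0,w]^n,\qquad h=-n\log w,
$$

and define the images

$$
p_0=\sum_i\frac{a_i}{w^n}\mathbf 1_{Lx_i+\square},\qquad p_T=\sum_j\frac{b_j}{w^n}\mathbf 1_{Ly_j+\square}. \tag{6}
$$

They have mesh $w$ and at most $(2N^4T+1)^n$ cells. The explicit part of their cost is

$$
V_*=\frac{L^2}{T}\Big(\sum_ia_if_i+\sum_jb_jg_j\Big)+mh .
$$

For a model $P$, let $\pi_{ij}$ be the mass that travels from source $i$ to sink $j$. Its *split mass* is

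$$
\operatorname{sp}(P)=\sum_i\big(a_i-\max_{j\sim i}\pi_{ij}\big)\in[0,m].
$$

Finally, let $z_{ij}(t)=L\big((1-t/T)x_i+(t/T)y_j\big)$. Let $\Gamma_{ij}(t)$ be the open axis-parallel cube with center $z_{ij}(t)$ and half-side $\varrho=\lfloor NT^{6/5}/(4n)\rfloor$.

**Proposition 5.** *Assume (2). There are $C_1,T_1$, depending only on $W$ and $n$, such that the following holds for every network and every integer $T\ge T_1$. Put $r=C_1T^{4/5}+\log(d+1)$.*

*(i) Every model for the data (6) satisfies*

$$
\mathcal C(P)\ge V_*+T\sum_iE(a_i)+\gamma T\operatorname{sp}(P)-mr .
$$

*(ii) If an exact assignment exists, then $V\le V_*+T\sum_iE(a_i)+mr$.*

*(iii) The cubes $\Gamma_{ij}(T/2)$ with $i\sim j$ are disjoint. If $\mathcal C(P)\le V_*+2\Lambda mT$, then*

$$
\sum_{i\sim j}\Big|\pi_{ij}-\int_{\Gamma_{ij}(T/2)}p(T/2,x)\,dx\Big|\le\operatorname{sp}(P)+C_1mT^{-2/5}.
$$

This is proved in Appendix B. For bounded $d$, the error $r$ is $o(T)$ and does not depend on $N$. This is why one fixed horizon serves for all inputs in Theorem 1.

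It remains to find networks whose least shortfall is hard to estimate. In the plane we place the sources on one axis and the sinks on the other, so that all pairs are linked. In three dimensions we place the sinks on the curve $(s,s^2,s^3)$, which allows a source to be linked to any chosen pair of sinks. Appendix C gives both reductions.

## Examples

Consider first Michaelis–Menten degradation,

$$
\partial_tc=\tfrac12\Delta c-\frac{c}{1+c}.
$$

This equation preserves order and contracts $L^1$ distances, so it has neither chaos nor Turing patterns. Here $W(c)=c/(1+c)$ satisfies (2), and $-8/27\le cW''(c)\le0$. For $T<27/8$ and images of equal mass, Proposition 3 gives

$$
\mathcal C(P^k)-V\le mT\,(8T/27)^k .
$$

In three dimensions and for every sufficiently large integer $T$, the same inference problem is hard by Theorem 1. The conclusion of Theorem 1 also holds for $W(c)=c+\eta c/(1+c)$ with any $\eta>0$, with constants that depend on $\eta$. Linear degradation is therefore a limit of hard priors.

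As a second example, take growth with contact inhibition, $\mathcal A(c)=c(1-c)_+$ and $\mathcal D=0$. For initial data in $[0,1]$ the prior evolves by the Fisher–KPP equation

$$
\partial_tc=\tfrac12\Delta c+c(1-c).
$$

Condition (2) holds, so Theorem 2 applies to planar snapshots that never exceed the carrying capacity. The population example of [1] realizes the same equation with $\mathcal A(c)=\mathcal D(c)=c$. That choice has a different cost, and our theorems do not cover it.

## Conclusions

Unless P = NP, there is no polynomial-time method that approximately solves the inference problem of [1] for general nonlinear priors. The obstruction is present for one species with a fixed one-way saturating reaction. For these priors, in dimension three or more and for data of equal mass, the best worst-case error per unit mass is of exact order $T$ on long horizons. Since (3) is also the cost of a mean-field planning problem with local coupling [4, 8], the same bounds apply there.

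These are worst-case statements about additive error. The hard data are far from the prior's forecast, and their cost contains the large explicit term $V_*$, so we claim no lower bound on relative error in $V$. Nor do the results rule out finding some nonoptimal solution of the first-order conditions efficiently.

We have not settled dimension one, fixed horizons in the plane, or priors with both growth and degradation. Nonconvex rates that violate (2), such as $c^2/(1+c^2)$, also remain open.

# Appendix

## A. The cost of a cluster (proof of Lemma 4)

Part (i) is a quantitative form of strict subadditivity, obtained by the dilation argument familiar from concentration-compactness [16].

Put $e(s)=E(s)/s$. Let $q$ have mass $s'\in(0,s]$. Its dilation $q((s'/s)^{1/n}x)$ has mass $s$. Per unit mass, the dilation leaves $\int W(q)$ unchanged and multiplies $I(q)$ by $(s'/s)^{2/n}$. Since $1-v^{2/n}\ge\frac2n(1-v)$ on $[0,1]$, we get

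$$
\frac{\mathcal F(q)}{s'}\ge e(s)+\Big(1-\frac{s'}s\Big)\frac{I(q)}{4ns'}. \tag{A1}
$$

In particular $e$ is nonincreasing.

For the plateau $\sqrt q=\sqrt{c_*}\min\{1,(R-|x|)_+\}$, the cost per unit mass tends to $W(c_*)/c_*$ as $R\to\infty$. By (2), there are an integer $s_0\geq1$ and $\eta>0$ such that

$$
e(s_0)\le W'(0)-3\eta .
$$

As $W$ is nonnegative and differentiable at $0$, we have $W(c)\ge(W'(0)-\eta)c-Cc^{1+2/n}$ for all $c\ge0$. Combine this with the Gagliardo–Nirenberg inequality $\int q^{1+2/n}\le C(\int q)^{2/n}I(q)$. It follows that there is $\iota>0$ such that, for $s\in[s_0,5s_0]$ and $q$ of mass $s'\le s$,

$$
I(q)\le\iota s'\quad\Longrightarrow\quad\frac{\mathcal F(q)}{s'}\ge W'(0)-2\eta\ge e(s)+\eta .
$$

If $I(q)>\iota s'$ we use (A1) instead. With $\gamma=\min\{\eta,\iota/(4n)\}\le\Lambda$, the two cases give

$$
e(s')\ge e(s)+\gamma(1-s'/s).
$$

Apply this to each nonzero $s_k$, multiply by $s_k$, and sum. Since $\sum s_k^2\le s\max s_k$, part (i) follows.

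For (ii), take $q=f^2$ of mass $s$ with $\mathcal F(q)\le E(s)+1/R$. Then $\|f\|_{H^1}\le C$. Tile $\mathbb R^n$ by cubes of side $R$, and let $Z$ be the set of points within distance $1$ of their faces. By averaging over translations of the tiling, we may assume that

$$
\int_Z(f^2+|\nabla f|^2)\le C/R .
$$

Let $\chi$ be the distance to the faces, truncated at $1$. For $k\ge1$ let $q_k$ be the restriction of $\chi^2q$ to the $k$th cube, and let $s_k$ be its mass. The discarded mass $s_*=s-\sum s_k$ is at most $C/R$. Since $\chi=1$ outside $Z$ and $|\nabla\chi|\le1$,

$$
\sum_k\mathcal F(q_k)+E(s_*)\le E(s)+C/R. \tag{A2}
$$

By (i), for $R\ge R_0$ some piece has mass $s_k\ge s/2$. Every other term on the left of (A2) is at least $e(s)$ times its mass. Hence $\mathcal F(q_k)\le s_ke(s)+C/R$.

Center $q_k$ at the origin and dilate it to mass $s$. The result is supported in a cube of side $2R$ and costs at most $E(s)+2C/R$. Finally, convolve it with a narrow Gaussian. This does not increase $I$, and it changes $\int W$ and the second moment by arbitrarily little. The logarithm of a Gaussian convolution of a compactly supported density has bounded Hessian. This proves (ii). ∎

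## B. Decomposition into routes (proof of Proposition 5)

Write $S(\rho)=\int\rho\log\rho$. We use the logarithmic Sobolev inequality [17] in the form

$$
S(\rho)\le aI(\rho)-\tfrac n2\log a\qquad\Big(a>0,\ \textstyle\int\rho=1\Big). \tag{B1}
$$

For a cube $K$, let $\mathbb W_K$ be the law of Brownian motion started uniformly in $K$. Throughout, $T\ge T_1$, and $T_1$ is increased when necessary.

**A single route.** Let $\zeta$ be a process with $\zeta_0,\zeta_T\in\square$ and one-time densities $\rho_t$. Suppose that its law has finite relative entropy $H$ with respect to $\mathbb W_\square$. We claim that

$$
H\ge h+\frac18\int_1^{T-1}I(\rho_t)\,dt-C, \tag{B2}
$$

$$
\mathbb E|\zeta_t|^2\le3(nw^2+nT+2TH). \tag{B3}
$$

We use the following facts about processes of finite entropy [18, 19]. There is an adapted drift $u_t$ with $d\zeta_t=u_t\,dt+dB_t$ and $\frac12\mathbb E\int_0^T|u_t|^2dt\le H$. When the initial density has finite entropy and second moment, as here, $\int_0^TI(\rho_t)\,dt$ is finite. Moreover, $S(\rho_t)$ is absolutely continuous in $t$, with

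$$
\dot S=\mathbb E\big[u_t\cdot\nabla\log\rho_t(\zeta_t)\big]-\tfrac12I(\rho_t).
$$

The first fact and the Cauchy–Schwarz inequality give (B3). Expanding $\mathbb E|u_t-\theta\nabla\log\rho_t(\zeta_t)|^2\ge0$ gives

$$
\tfrac12\mathbb E|u_t|^2\ge\theta\dot S+\tfrac12\theta(1-\theta)I(\rho_t).
$$

Let $\theta(t)$ be piecewise linear, with values $0,\frac12,\frac12,1$ at the times $0,1,T-1,T$. Integration by parts yields

$$
H\ge S(\rho_T)+\frac18\int_1^{T-1}I(\rho_t)\,dt+\frac12\int_{[0,1]\cup[T-1,T]}\big(\theta(1-\theta)I(\rho_t)-S(\rho_t)\big)\,dt .
$$

By (B1), the last integrand is at least $\frac n2\log(\theta(1-\theta))$, whose integral is a finite constant. Since $\rho_T$ is supported in $\square$, Jensen's inequality gives $S(\rho_T)\ge h$. This proves (B2).

Now let $P'$ be the law of $z_{ij}(t)+\zeta_t$. The Cameron–Martin formula gives

$$
H(P'|\mathbb W_{Lx_i+\square})=H+\frac{L^2|y_j-x_i|^2}{2T}+\frac LT(y_j-x_i)\cdot\mathbb E(\zeta_T-\zeta_0). \tag{B4}
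$$

Our parameters satisfy $\frac12NT^{7/5}\le L\le NT^{7/5}$ and $w\le T^{2/5}/N^2$. The last term of (B4) is therefore at most $2\sqrt n\,T^{4/5}$ in absolute value.

**Separation of routes.** For distinct linked pairs $i\sim j$ and $i'\sim j'$, (5) gives

$$
(x_i-x_{i'})\cdot(y_j-y_{j'})=\omega_{ij'}+\omega_{i'j}\ge0 .
$$

At least one of the two differences is a nonzero integer vector. Hence

$$
|z_{ij}(t)-z_{i'j'}(t)|\ge L\min\{t,T-t\}/T .
$$

Put $\tau=T^{4/5}$. For $t\in[\tau,T-\tau]$ this distance is at least $\frac12NT^{6/5}$, so the cubes $\Gamma_{ij}(t)$ with $i\sim j$ are disjoint.

We also need the following bound, for densities $q_k$ and disjoint, possibly empty, sets $\Gamma_k$:

$$
\Big|\int W\Big(\sum_kq_k\Big)-\sum_k\int W(q_k)\Big|\le2\Lambda\sum_k\int_{\Gamma_k^c}q_k. \tag{B5}
$$

Indeed, the left side vanishes when each $q_k$ is replaced by $q_k\mathbf 1_{\Gamma_k}$, and $W$ is $\Lambda$-Lipschitz.

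**Lower bound.** We may assume that $\mathcal C(P)\le V_*+2\Lambda mT$. Otherwise (i) is immediate from $E(s)\le\Lambda s$ and $\gamma\le\Lambda$.

Condition on the initial and final cells to write $P=\sum\pi_{ij}P_{ij}$, omitting the pairs with $\pi_{ij}=0$. Then

$$
H(P|\mathbb W)=\sum_{i,j}\pi_{ij}\Big(\log\frac{\pi_{ij}}{a_i}+H(P_{ij}|\mathbb W_{Lx_i+\square})\Big). \tag{B6}
$$

Let $H_{ij}$ be the relative entropy, with respect to $\mathbb W_\square$, of the law of $X_t-z_{ij}(t)$ under $P_{ij}$. Let $p_{ij}(t,\cdot)$ be the density of $\pi_{ij}P_{ij}$. Let $\pi^\circ$ be the total mass on unlinked pairs, and note that $\pi^\circ\le\operatorname{sp}(P)$.

By (5) and the marginal constraints,

$$
\sum_{i,j}\pi_{ij}\frac{L^2|y_j-x_i|^2}{2T}\ge V_*-mh+\frac{L^2}T\pi^\circ .
$$

Here $L^2/T\ge\frac14N^2T^{9/5}\ge3\Lambda T+\log N$. The log-sum inequality gives

$$
\sum_j\pi_{ij}\Big(\log\frac{\pi_{ij}}{a_i}+\mathbf 1_{i\not\sim j}\log N\Big)\ge-a_i\log(d+1).
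$$

Inserting (B4) and these two estimates into (B6), we obtain

$$
H(P|\mathbb W)\ge V_*+\sum_{i,j}\pi_{ij}(H_{ij}-h)+3\Lambda T\pi^\circ-m\big(CT^{4/5}+\log(d+1)\big). \tag{B7}
$$

Since $h\le2n\log N$ and $d\le N$, the assumed bound on $\mathcal C(P)$ implies $\sum\pi_{ij}H_{ij}\le Cm(T+\log N)$. By (B3) and Chebyshev's inequality, at every time $t$,

$$
\sum_{i\sim j}\int_{\Gamma_{ij}(t)^c}p_{ij}\le Cm\,\frac{T(T+\log N)}{N^2T^{12/5}}\le CmT^{-2/5}. \tag{B8}
$$

The sum in (iii) is at most $\pi^\circ$ plus twice the left side of (B8) at $t=T/2$. This proves (iii).

For $t\in[\tau,T-\tau]$, apply (B5) with the sets $\Gamma_{ij}(t)$ for linked pairs and the empty set for the others. By (B8),

$$
\int W(p)\ge\sum_{i,j}\int W(p_{ij})-2\Lambda\pi^\circ-CmT^{-2/5}. \tag{B9}
$$

At the remaining times we use $W\ge0$. Since $I$ is translation invariant and homogeneous of degree one, (B2) gives

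$$
\pi_{ij}(H_{ij}-h)\ge\frac18\int_\tau^{T-\tau}I(p_{ij})\,dt-C\pi_{ij}. \tag{B10}
$$

Combine (B7), (B9) and (B10), and use $\mathcal F(p_{ij}(t,\cdot))\ge E(\pi_{ij})$. The result is

$$
\mathcal C(P)\ge V_*+(T-2\tau)\sum_{i,j}E(\pi_{ij})+\Lambda T\pi^\circ-m\big(CT^{4/5}+\log(d+1)\big).
$$

Replacing $T-2\tau$ by $T$ changes the right side by at most $2\Lambda mT^{4/5}$. Lemma 4(i), applied at each source, gives

$$
\sum_{i,j}E(\pi_{ij})\ge\sum_iE(a_i)+\gamma\big(\operatorname{sp}(P)-\pi^\circ\big).
$$

As $\gamma\le\Lambda$, part (i) follows.

**Upper bound.** Let $j(\cdot)$ be an exact assignment. For each source take $q_i$ from Lemma 4(ii), with $s=a_i$ and $R=T^{1/5}$, and put $\rho_i=q_i/a_i$. Define a process $\zeta$ in three stages.

1. On $[0,1]$ it is a Brownian bridge from a uniform point of $\square$ to an independent point with density $\rho_i$.
2. On $[1,T-1]$ it solves $d\zeta=\frac12\nabla\log\rho_i(\zeta)\,dt+dB$, which preserves $\rho_i$.
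3. On $[T-1,T]$ it is a Brownian bridge to an independent uniform point of $\square$.

By the chain rule and Girsanov's theorem, its relative entropy with respect to $\mathbb W_\square$ is

$$
H_i=S(\rho_i)+h+n\log2\pi+\tfrac12\mathbb E|\zeta_1-\zeta_0|^2+\tfrac12\mathbb E|\zeta_T-\zeta_{T-1}|^2+\frac{T-2}8I(\rho_i).
$$

We have $I(\rho_i)\le C$, so $S(\rho_i)\le C$ by (B1). The two expectations are at most $C(R^2+w^2)$. Therefore $H_i\le h+\frac T8I(\rho_i)+CT^{4/5}$.

Let $P_i$ be the law of $z_{i\,j(i)}(t)+\zeta_t$. Because the assignment is exact, $P=\sum a_iP_i$ is a model. The last term of (B4) vanishes for each $P_i$, so (B6) gives

$$
H(P|\mathbb W)=V_*+\sum_ia_i(H_i-h)\le V_*+\frac T8\sum_iI(q_i)+CmT^{4/5}.
$$

On $[\tau,T-\tau]$, the total mass that lies outside its own cube is at most $CmR^2/\varrho^2\le Cm/T$. Use (B5) on this interval and $\int W(p)\le\Lambda m$ elsewhere. Then

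$$
\mathcal C(P)\le V_*+T\sum_i\mathcal F(q_i)+CmT^{4/5}.
$$

There are at most $m$ sources, and $\mathcal F(q_i)\le E(a_i)+CT^{-1/5}$. This proves (ii). ∎

## C. The reductions (proofs of Theorems 1 and 2)

**Removing the unknown term.** We do not assume that $E$ can be computed. Instead we compare with a second instance. Take $N$ at least twice the number of sources. The *reference network* has the same masses $a_i$, with

$$
x_i=y_i=(2i,0,\dots,0),\qquad b_i=a_i,\qquad f_i=g_i=0 .
$$

It has $d=1$ and an exact assignment. Let $V',V_*'$ be its values for the same $N$ and $T$, and put

$$
G=(V-V')-(V_*-V_*').
$$

In the networks below, $V_*-V_*'$ is an explicit rational number. Two approximate evaluations of the optimal cost therefore approximate $G$.

For any model and any assignment, the identities $b_j=\sum_i\pi_{ij}$ give

$$
\text{shortfall}\le\sum_i\big(a_i-\pi_{i\,j(i)}\big). \tag{C1}
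$$

So the least shortfall $\Sigma$ of the network is at most $\operatorname{sp}(P)$ for every model. Applying Proposition 5 to both networks, we obtain

$$
G\le2mr\ \text{ if }\Sigma=0,\qquad G\ge\gamma T\Sigma-2mr\ \text{ always}. \tag{C2}
$$

**Graphs as networks in three dimensions.** Take a simple graph on $\{1,\dots,J\}$. Its vertices will be the sinks and its edges the sources. We use the classical construction of neighborly polytopes [14]. Put $y_j=(j,j^2,j^3)$. For the edge $i=\{j',j''\}$, define $x_i\in\mathbb Z^3$ by the polynomial identity

$$
(s-j')^2(s-j'')^2=s^4-x_i\cdot(s,s^2,s^3)+(j'j'')^2 .
$$

The vector $x_i$ determines $j'+j''$ and $j'j''$, so different edges give different points. With $f_i=\frac12|x_i|^2-(j'j'')^2$ and $g_j=\frac12|y_j|^2-j^4$, we find

$$
\omega_{ij}=(j-j')^2(j-j'')^2 .
$$

Each edge is thus linked exactly to its two endpoints. We have $d=2$ and can take $N=O(J^3)$. For $n>3$, append zero coordinates.

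**Formulas as graphs.** Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. Feige [20] showed that, for some $\beta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every truth assignment violates at least a fraction $\beta$ of the clauses.

Given such a formula with $k$ variables and $5k/3$ clauses, we build a graph. The heavy edge that encodes a variable is borrowed from [13]. Masses and demands are in units of $s_0$.

- Each variable $v$ gives two vertices $v,\bar v$ of demand $5$, joined by a heavy edge of mass $5$.
- Each clause $K$ gives vertices $K,\bar K,K'$ of demands $3,2,1$, joined in a triangle by edges of mass $1$.
- Each literal $\ell$ of $K$ gives edges $\{\ell,K\}$ and $\{\bar\ell,\bar K\}$ of mass $1$.

Every literal vertex meets exactly five edges of mass $1$. The total mass and the total demand both equal $m=20ks_0$.

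Suppose that the formula has a satisfying assignment. Give each heavy edge to the true literal. Give each false literal its five light edges, and give the light edges of a true literal to their other endpoints. If $K$ has $1$, $2$ or $3$ true literals, the remaining demands at $(K,\bar K,K')$ are $(2,0,1)$, $(1,1,1)$ or $(0,2,1)$, respectively. Each is met by an orientation of the triangle. So $\Sigma=0$.

Conversely, take any assignment of the edges, and declare a literal true if it receives its heavy edge. The shortfall at a false literal is $s_0$ times the number of its light edges that go elsewhere. A violated clause $K$ either receives one such edge, or receives at most its two triangle edges and itself falls short by at least $s_0$. Different clauses use different edges. Hence

$$
\text{shortfall}\ge s_0\cdot\#\{\text{violated clauses}\}=\frac m{12}\cdot(\text{fraction of violated clauses}). \tag{C3}
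$$

**Proof of Theorem 1.** Fix a positive rational $\varepsilon\le\beta\min\{\gamma,1\}/100$. Choose $T_0\ge T_1$ so that, with $d=2$, we have $2r\le\varepsilon T$ and $C_1T^{-2/5}\le\varepsilon$ for all $T\ge T_0$. For fixed $T$, the images (6) can be written down in time polynomial in $k$.

By (C2), a satisfiable formula has $G\le\varepsilon mT$. By (C2) and (C3), a formula of the other kind has

$$
G\ge\frac{\gamma\beta}{12}mT-\varepsilon mT>7\varepsilon mT .
$$

An algorithm for task (a) gives $G$ to within $2\varepsilon mT$, and so separates the two cases.

Now suppose that an algorithm performs task (b), and let $\hat p$ be its output. Compute $\hat\pi_{ij}=\int_{\Gamma_{ij}(T/2)}\hat p$ for the linked pairs. Let $j(i)$ maximize $\hat\pi_{ij}$ over $j\sim i$.

Assume that the formula is satisfiable, and let $P$ be a model as in (b). Parts (i) and (ii) of Proposition 5 give

$$
\gamma T\operatorname{sp}(P)\le2mr+\varepsilon mT\le2\varepsilon mT,
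$$

so $\operatorname{sp}(P)\le\beta m/50$. Also $\mathcal C(P)\le V_*+(\Lambda+2\varepsilon)mT\le V_*+2\Lambda mT$. Part (iii) then gives

$$
\sum_{i\sim j}|\hat\pi_{ij}-\pi_{ij}|\le\operatorname{sp}(P)+2\varepsilon m .
$$

By the choice of $j(i)$, we have $\max_{j\sim i}\pi_{ij}-\pi_{i\,j(i)}\le\sum_{j\sim i}|\hat\pi_{ij}-\pi_{ij}|$. So (C1) bounds the shortfall of the computed assignment by

$$
2\operatorname{sp}(P)+2\varepsilon m\le\frac{3\beta m}{50}<\frac{\beta m}{12}.
$$

By (C3), a formula of the other kind has no assignment with so small a shortfall. Computing the shortfall therefore separates the two cases. ∎

**Proof of Theorem 2.** We reduce from 3-Partition, a standard source of hardness for sparse couplings. The input consists of integers $A$ and $k_1,\dots,k_{3J}$, with $A/4<k_i<A/2$ and $\sum k_i=JA$. The question is whether the $k_i$ can be divided into $J$ groups of sum $A$. This is NP-complete even when the numbers are written in unary [21].

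Take

$$
x_i=(i,0),\quad y_j=(0,j),\quad f_i=\frac{i^2}2,\quad g_j=\frac{j^2}2,\quad a_i=\frac{4s_0k_i}A,\quad b_j=4s_0,
$$

with zero coordinates appended if $n>2$. All $\omega_{ij}$ vanish, and $a_i\in(s_0,2s_0)$. We have $d=J$ and $m=4s_0J$, and we take $N=6J$. If a partition exists, then $\Sigma=0$. Otherwise $\Sigma\ge4s_0/A=m/(JA)$.

We may assume that $\delta\le1/5$. Put $T=(K_0JA)^{\lceil1/\delta\rceil}$, where $K_0\ge T_1$ is a large integer constant. This is polynomial in the length of the input, and

$$
r\le(C_1+1)T^{4/5},\qquad T^{4/5}\le T^{1-\delta}\le\frac T{K_0JA}.
$$

An algorithm with error $mT^{1-\delta}$ yields an estimate $\hat G$ with $|\hat G-G|\le2mT^{1-\delta}$. By (C2), the number $\hat GJA/(mT)$ is at most $(2C_1+4)/K_0$ if a partition exists. Otherwise it is at least $\gamma-(2C_1+4)/K_0$. For large $K_0$, a fixed rational threshold separates the two cases.

Finally, $T\ge(K_0JA)^5$ gives $w\ge K_0^2/36$. The images of both networks take values at most $4s_0/w^n$, which is at most $1$ for large $K_0$. ∎

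## D. Convex rates and short horizons (proof of Proposition 3)

For bounded $U$, the Feynman–Kac kernel lies between positive constants on the supports of the two images. The classical solution of the bridge problem [2] then has the form

$$
\frac{dP^U}{d\mathbb W}=\exp\Big(\phi(X_0)+\psi(X_T)-\int_0^TU(t,X_t)\,dt\Big),
$$

with $\phi$ and $\psi$ bounded on those supports. Consequently, for all models $P$,

$$
H(P|\mathbb W)+\iint Up=H(P|P^U)+\text{const}. \tag{D1}
$$

The functions $W(c)+\kappa c\log c$ and $\kappa'c\log c-W(c)$ are convex. Relative entropy does not increase on passing to a one-time marginal. Hence the quantity

$$
D_k(P)=\iint\big(W(p)-W(p^k)-W'(p^k)(p-p^k)\big)
$$

satisfies

$$
-\kappa T\,H(P|P^k)\le D_k(P)\le\kappa'T\,H(P|P^k).
$$

Put $\Psi_k(P)=\mathcal C(P)-D_k(P)+\kappa'T\,H(P|P^k)$. Then

$$
\mathcal C(P)\le\Psi_k(P)\le\mathcal C(P)+(\kappa+\kappa')T\,H(P|P^k).
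$$

Apply (D1) first with $U_k$ and then with $U_{k+1}$. This shows that $\Psi_k(P)=\Psi_k(P^{k+1})+(1+\kappa'T)H(P|P^{k+1})$. Therefore

$$
\mathcal C(P^{k+1})+(1+\kappa'T)H(P|P^{k+1})\le\mathcal C(P)+(\kappa+\kappa')T\,H(P|P^k). \tag{D2}
$$

Taking $P=P^k$ shows that the costs $\mathcal C(P^k)$ are nonincreasing.

Now let $k\ge1$, and let $P$ be any model with $\mathcal C(P)\le\mathcal C(P^k)$. By (D2), $H(P|P^{l+1})\le\lambda H(P|P^l)$ for all $l<k$. One more use of (D2), at step $k-1$, gives

$$
\mathcal C(P^k)-\mathcal C(P)\le(1+\kappa'T)\lambda^kH(P|P^0).
$$

By (D1) with $U=0$,

$$
H(P|P^0)=H(P|\mathbb W)-V_0\le\mathcal C(P^0)-V_0\le\Lambda mT .
$$

Letting $\mathcal C(P)$ tend to $V$ proves the claim for $k\ge1$. The case $k=0$ follows from $\mathcal C(P^0)\le V_0+\Lambda mT$ and (4). ∎
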